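\documentclass[11pt,reqno]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\wh}{\widehat}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\pto}{\rightarrow_p}
\newcommand{\dto}{\rightarrow_d}

\title{A Direct Proof of the Validity of\\ Partially Linear Regression Discontinuity Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The partially linear regression discontinuity (PLRD) method of Ghosh, Imbens and Wager builds confidence intervals from minimax linear weights and an estimated smoothness bound. Their proof of asymptotic coverage studies the dual of the weight problem using empirical process theory. We give a short proof that works with the weights themselves. It rests on one inequality, which limits what can be gained by deleting part of a nearly optimal weight vector, and it needs no duality, entropy bounds or minimax lower bound. The proof covers the whole algorithm, including cross-fitting and the curvature pre-test. It also relaxes the upper condition on the window size from $\ell=o(n^{-1/12})$ to $\ell\to0$.
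\end{abstract}

\section{Introduction}

Most estimators for regression discontinuity designs are weighted sums of the outcomes. For local polynomial regression the weights have a formula, from which large-sample properties can be read off. Minimax linear weights under a Lipschitz bound on a derivative are instead the output of a convex program \citep{IW}. Even the basic fact that no observation dominates the estimate then requires an argument.

\citet{GIW}, henceforth GIW, face this problem for their PLRD estimator, in which the smoothness bound is itself estimated. Their main theorem states that PLRD confidence intervals have asymptotically valid coverage. To prove it, they pass to an infinite-dimensional dual problem and derive a rate at which its empirical solution approaches its population solution. Coverage, however, depends on only a few qualitative properties of the weights. Can these be obtained from optimality alone?

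We show that they can. If we delete part of a nearly optimal weight vector, we can restore its linear constraints by adding local quadratic weights, at a cost proportional to the violation. The deletion therefore cannot save much more than that cost. Deleting the largest coordinate shows that no weight dominates. Deleting the tail shows that the weights concentrate within a distance of order $n^{-1/7}$ of the cutoff. The rest is convexity, least squares and Lyapunov's central limit theorem.

Like the original theorem, our result is pointwise in the data-generating process and concerns a continuous running variable. We do not use any lemma of GIW.

\section{The PLRD Estimator}\label{sec:plrd}

We observe IID pairs $(X_i,Y_i)$, $i=1,\dots,n$, and place the cutoff at $c=0$. Treatment is $W_i=\ind{X_i\ge0}$, and
\[
Y_i=\mu_{W_i}(X_i)+e_i,\qquad \E[e_i\mid X_i]=0,\qquad \sigma_i^2=\E[e_i^2\mid X_i].
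\]
The target is $\tau_c=\mu_1(0)-\mu_0(0)$. GIW make two assumptions on the response functions.

\begin{assumption}\label{a:smooth}
Both $\mu_0$ and $\mu_1$ have three continuous derivatives.
\end{assumption}

\begin{assumption}\label{a:lin}
The difference $\mu_1-\mu_0$ is an affine function.
\end{assumption}

Let $\cR=\{\rho:\rho(0)=\rho'(0)=\rho''(0)=0,\ \rho''\text{ is 1-Lipschitz}\}$. For a weight vector $g$, put $T(g)=\sup_{\rho\in\cR}\sum_i g_i\rho(X_i)$. We write $\|\cdot\|$ for the Euclidean norm. Given a window size $\ell$ and a floor $\varepsilon>0$, Algorithm 1 of GIW consists of the following steps.

\begin{enumerate}
\item Retain the observations with $|X_i|\le\ell$. At a fixed level, run the ANOVA $F$-test of the cubic model with regressors $1,W,X,WX,X^2,X^3$ against the model that adds $WX^2,WX^3$. Follow \emph{branch} $\wh a=1$ if the test rejects, and branch $\wh a=0$ otherwise.

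\item Split the retained observations at random into folds $I_1,I_2$ of nearly equal size. On $I_k$, regress $Y$ on $1,W,X,WX$ to get residuals $r_i$ and the residual mean square $\wh\sigma^2_{(k)}$. Also fit on $I_k$ the smaller cubic model in branch 0, or the larger one in branch 1. Let $\wh B_{(k)}$ be the maximum of $\varepsilon$ and the absolute fitted third derivatives on the two sides.

\item Call $g\in\R^{I_k}$ \emph{feasible} if
\begin{equation}\label{eq:feas}
\sum_i g_iW_i=1,\qquad \sum_i g_i=\sum_i g_iX_i=\sum_i g_iW_iX_i=\sum_i g_iX_i^2=0,
\end{equation}
and, in branch 1, also $\sum_i g_iW_iX_i^2=0$. Let $\wh\gamma_{(k)}$ be the feasible minimizer of\footnote{The constraints are those that make the worst-case bias finite. GIW leave them implicit in the algorithm and list them for branch 0 in their Appendix E. In branch 1 they allow a different member of $\cR$ on each side of the cutoff. This gives the same $T$, because two members of $\cR$ glued at zero form a member of $\cR$.}
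\begin{equation}\label{eq:obj}
\wh\sigma^2_{(3-k)}\|g\|^2+\wh B^2_{(3-k)}T(g)^2 .
\end{equation}

\item Let $\wh\gamma$ equal $\wh\gamma_{(k)}/2$ on $I_k$, and compute
\[
\wh\tau=\sum_i\wh\gamma_iY_i,\qquad \wh s^{\,2}=\sum_i\wh\gamma_i^2r_i^2,\qquad
\wh b=\tfrac12\big\{\wh B_{(2)}T(\wh\gamma_{(1)})+\wh B_{(1)}T(\wh\gamma_{(2)})\big\}.
\]
Report $\cI_\alpha=[\wh\tau\pm H(\wh b,\wh s)]$, where $H(b,s)$ is the $(1-\alpha)$-quantile of $|b+sZ|$ for $Z\sim\mathcal N(0,1)$.
\end{enumerate}

Since $|b+sZ|$ is stochastically increasing in $|b|$, the half-width $H(\wh b,\wh s)$ is the smallest one that works for all $|b|\le\wh b$, which is how GIW define it.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{a:smooth} and \ref{a:lin} hold, and let $X_i$ have a density $f$ that is continuous and positive at the cutoff. Suppose that $\sigma_i\ge\sigma_{\min}>0$ and $\E[|e_i|^q\mid X_i]\le C$ for some $q>2$ and $C<\infty$. Fix any $\varepsilon>0$, and let
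\begin{equation}\label{eq:ell}
\ell\to0,\qquad n^{1/7}\ell\to\infty .
\end{equation}
Then $\liminf_{n\to\infty}\P[\tau_c\in\cI_\alpha]\ge1-\alpha$ for every $0<\alpha<1$.
\end{theorem}

This contains Theorem 1 of GIW, which also requires $n^{1/12}\ell\to0$. Continuity of the density is their standing convention; see their Section 2.1. The conditional variance need not be continuous.

\section{Relationship to Existing Work}

Minimax linear inference builds on \citet{Donoho}, and was developed for regression discontinuity designs by \citet{AK} and \citet{IW}. Theorem 1 of the latter paper derives asymptotic normality from Lyapunov's theorem, assuming that $\|\wh\gamma\|_\infty/\|\wh\gamma\|\pto0$. The same ratio governs the feasible intervals of \citet{AKK}, while \citet{EIWW} limit individual weights by a constraint in the optimization. For functionals estimable at the root-$n$ rate, \citet{HW} and \citet{Kong} show that minimax weights converge to a square-integrable Riesz representer, but $\tau_c$ has no such representer. In the white noise model with second-order smoothness, \citet{Zhao} and \citet{Gao} find the minimax kernel explicitly. Its support is bounded, and our Lemma \ref{lem:w}(b) is a weak analogue of that fact.

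The only earlier proof of coverage for PLRD that we know of is the one in Appendices A and F of GIW. Ours differs from it in three ways.
\begin{itemize}
\item GIW control the largest weight through convex duality, bracketing entropy, maximal inequalities and a convergence rate for the dual solution. We delete one coordinate.
\item GIW compare the bias bound with the standard error by invoking a minimax lower bound. We bound the standard error from below by Cauchy--Schwarz.
\item GIW simplify their exposition by treating $\wh B$ and $\wh\sigma^2$ as independent of the sample, and they analyze branch 0 without the pre-test. We account for the dependence between the folds and for the choice of branch. The choice matters because a test of fixed level can reject with nonvanishing probability under Assumption \ref{a:lin}.
\end{itemize}

Several ingredients are borrowed. Bounding the optimal risk by that of a local quadratic estimator is the idea of GIW's Lemma 12, and they too use convexity to compare estimated weights with an idealized solution. Our logarithmic cutoff is a standard device in analysis, and we use it in the manner of the IMS localization formula \citep{CFKS}. Our midpoint argument is the one from the Hilbert space projection theorem. Conditioning on the other fold is the usual treatment of cross-fitting \citep{DML}.

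\section{Formal Results}\label{sec:formal}

Throughout this section the conditions of Theorem \ref{thm:main} are in force. Put
\[
h=n^{-1/7},\qquad m=nh=h^{-6},\qquad x_i=X_i/h .
\]
Thus $h$ is the effective bandwidth and $m$ the effective sample size. We condition on the \emph{design}, meaning the running variables and the folds. Let $v(x)\in\R^8$ list the functions $x^j\ind{x\ge0}$ and $x^j\ind{x<0}$ for $0\le j\le3$. Call a sequence of designs \emph{regular} if, for $k=1,2$ and each of $\lambda=\ell,h,2h,3h,\dots$,
\begin{equation}\label{eq:reg}
\frac1{n\lambda}\sum_{i\in I_k,\ |X_i|\le\lambda}v(X_i/\lambda)\,v(X_i/\lambda)^\top\longrightarrow\frac{f(0)}2\int_{-1}^1v(x)v(x)^\top dx .
\end{equation}
The limit is positive definite. Regularity implies that $|I_k|$ is of order $n\ell$, and that the number $N_R$ of retained observations with $|x_i|\le R$ is $O(m)$ for each fixed $R$. Appendix \ref{app:main} reduces Theorem \ref{thm:main} to this case. The next three results are conditional on a regular sequence of designs, and the first is a standard fact about least squares.

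\begin{proposition}\label{prop:pilot}
In either branch, $\wh B_{(k)}\pto B:=\max\{|\mu_0'''(0)|,\varepsilon\}$. For each regression in Steps 1 and 2, the residuals equal $e_i+o_p(1)$ uniformly in $i$, and the residual mean square differs by $o_p(1)$ from the average of $\sigma_i^2$ over the observations used.
\end{proposition}

We turn to the weights. The class $\cR$ is invariant under $\rho\mapsto h^{-3}\rho(h\,\cdot)$. Hence, after multiplication by $m/\wh\sigma^2_{(3-k)}$, the objective \eqref{eq:obj} becomes
\[
J(g)=m\|g\|^2+\kappa\,t(g)^2,\qquad t(g):=\sqrt m\,T(g)=\sup_{\rho\in\cR}\sum_ig_i\rho(x_i),
\]
with $\kappa$ equal to $\wh\kappa=\wh B^2_{(3-k)}/\wh\sigma^2_{(3-k)}$. Here $t$ is a seminorm and $\sqrt J$ is a norm. Let $J^*$ be the minimum of $J$ over feasible vectors. Call a sequence of feasible vectors $g$ \emph{nearly optimal} if $J(g)\le J^*+o(1)$. The following deterministic lemma is the heart of the proof.

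\begin{lemma}\label{lem:w}
Fix a fold, a branch and a constant $\kappa>0$. Then $J^*=O(1)$, and any nearly optimal sequences $g$ and $g'$ satisfy
\begin{enumerate}
\item[(a)] $\sqrt m\,\|g\|_\infty\to0$;
\item[(b)] $\lim_{R\to\infty}\limsup_{n\to\infty}\,m\sum_{|x_i|>R}g_i^2=0$;
\item[(c)] $\liminf_{n\to\infty}m\|g\|^2>0$;
\item[(d)] $J(g-g')\to0$.
\end{enumerate}
\end{lemma}

Part (d) lets us replace the estimated weights by nonrandom ones. Parts (a) and (c) give a nondegenerate Gaussian limit, and part (b) makes that limit independent of the pre-test. To state the outcome, write $b(g)=\sum_ig_i\mu_{W_i}(X_i)-\tau_c$ and $s^2(g)=\sum_ig_i^2\sigma_i^2$, so that $\wh\tau-\tau_c=b(\wh\gamma)+\sum_i\wh\gamma_ie_i$.

\begin{theorem}\label{thm:joint}
Run Steps 2--4 in a fixed branch, whatever the value of $\wh a$. Every subsequence has a further subsequence along which
\[
\sqrt m\,\big(b(\wh\gamma),\ \wh b,\ s(\wh\gamma),\ \wh s\,\big)\pto(b_0,b_1,s_0,s_0),
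\qquad
\Big(\sqrt m\sum_i\wh\gamma_ie_i,\ \wh a\Big)\dto(s_0Z,A).
\]
Here $|b_0|\le b_1$ and $s_0>0$ are finite constants, $Z\sim\mathcal N(0,1)$, and $A\in\{0,1\}$ is independent of $Z$.
\end{theorem}

Besides Theorem \ref{thm:main}, this yields the central limit theorem of GIW (their Theorem 3) under \eqref{eq:ell}.

\begin{corollary}\label{cor:clt}
Unconditionally, and with the branch chosen by the pre-test,
\[
\frac{\wh\tau-\tau_c-b(\wh\gamma)}{s(\wh\gamma)}\dto\mathcal N(0,1),\qquad
\frac{(|b(\wh\gamma)|-\wh b\,)_+}{s(\wh\gamma)}\pto0,\qquad s(\wh\gamma)=O_p(n^{-3/7}).
\]
\end{corollary}

\section{Extensions}

The proof uses only two properties of $\wh B_{(k)}$ in each branch: it is computed from fold $k$, and it converges in probability to a positive constant $B\ge|\mu_0'''(0)|$. Any other pilot estimator with these properties may be substituted.

Our argument does not cover a window that stays fixed as $n$ grows, which is the default in the \texttt{plrd} software. The cubic fit then need not estimate the third derivative at the cutoff consistently.

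\appendix

\section{Proofs of the Main Results}

Inequalities are asserted for all large $n$. The constant $C$ may change from line to line, but does not depend on $n$ or on the radius $R$.

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:clt}}\label{app:main}

First condition on a regular sequence of designs, and take a subsequence along which Theorem \ref{thm:joint} holds for both branches. The function $H$ is homogeneous of degree one, and continuous where $s>0$. So for each branch $a$, with its own constants $b_0,b_1,s_0$,
\[
\P[\tau_c\in\cI_\alpha,\ \wh a=a]\to\P\big[|b_0+s_0Z|\le H(b_1,s_0)\big]\,\P[A=a]\ \ge\ (1-\alpha)\,\P[A=a].
\]
Now sum over $a$. Since every subsequence contains such a subsequence, the conditional coverage has lower limit at least $1-\alpha$.

It remains to remove the conditioning. Given the index sets $I_1,I_2$, the retained $X_i$ are IID with the law of $X$ given $|X|\le\ell$. Also $|I_k|/(n\ell)\pto f(0)$. Given the index sets, the left side of \eqref{eq:reg} therefore has a mean that tends in probability to the right side, and entries with variance $O_p(1/(n\lambda))$. Thus each of the countably many limits \eqref{eq:reg} holds in probability. By a diagonal argument, every subsequence has a further subsequence along which the designs are almost surely regular. Fatou's lemma gives Theorem \ref{thm:main}.

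For the corollary, the same sum over branches shows that the conditional distribution function of the first ratio tends to that of $Z$. In both branches the second ratio tends to zero in probability, and $\P[\sqrt m\,s(\wh\gamma)>K_n]\to0$ whenever $K_n\to\infty$. Bounded convergence removes the conditioning. \qed

\subsection{Proof of Theorem \ref{thm:joint}}

\paragraph{Nonrandom weights.}
Pass to a subsequence along which the averages of $\sigma_i^2$ over $I_1$, $I_2$ and $I_1\cup I_2$ converge. By Proposition \ref{prop:pilot}, on each fold $\wh\kappa$ tends in probability to a constant $\kappa\in(0,\infty)$. Let $\gamma_{(k)}$ be the feasible minimizer of $J$ on $I_k$ for this $\kappa$. Comparing the two objectives gives
\[
J(\wh\gamma_{(k)})\le\max\{\wh\kappa/\kappa,\ \kappa/\wh\kappa\}\,J^*=J^*+o_p(1).
\]
So $\P[J(\wh\gamma_{(k)})\le J^*+\eta_n]\to1$ for some $\eta_n\to0$. Lemma \ref{lem:w}(d) holds for every nearly optimal sequence, hence uniformly over feasible vectors obeying this bound. It follows that $J(\wh\gamma_{(k)}-\gamma_{(k)})\pto0$. Let $\gamma$ equal $\gamma_{(k)}/2$ on $I_k$, and put $\Delta=\wh\gamma-\gamma$. Then
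\begin{equation}\label{eq:stable}
\sqrt m\,\|\Delta\|\pto0,\qquad t(\Delta)\pto0,\qquad t(\wh\gamma_{(k)})-t(\gamma_{(k)})\pto0 .
\end{equation}

\paragraph{Bias.}
Let $\varrho$ be $\mu_0$ minus its quadratic Taylor polynomial at zero. By Assumption \ref{a:lin}, $b(g)=\sum_ig_i\varrho(X_i)$ whenever $g$ satisfies \eqref{eq:feas}, as $\gamma$ and $\wh\gamma$ do. On $[-\ell,\ell]$, the function $\varrho$ agrees with a member of $B_n\cR$, where $B_n=\max\{B,\sup_{|x|\le\ell}|\mu_0'''(x)|\}\to B$. Hence
\[
\sqrt m\,|b(\wh\gamma)-b(\gamma)|\le B_nt(\Delta),\qquad
\sqrt m\,|b(\gamma)|\le\tfrac12B_n\big\{t(\gamma_{(1)})+t(\gamma_{(2)})\big\}=O(1).
\]
Along a further subsequence, $\sqrt m\,b(\gamma)\to b_0$ and $\frac12B\{t(\gamma_{(1)})+t(\gamma_{(2)})\}\to b_1\ge|b_0|$. By \eqref{eq:stable} and Proposition \ref{prop:pilot}, $\sqrt m\,(b(\wh\gamma),\wh b)\pto(b_0,b_1)$.

\paragraph{Standard error.}
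By $J^*=O(1)$ and Lemma \ref{lem:w}(c), we may also assume that $\sqrt m\,s(\gamma)\to s_0\in(0,\infty)$. Then $\sqrt m\,s(\wh\gamma)\pto s_0$ by \eqref{eq:stable}.

Given the outcomes in the other fold, the $\Delta_i$ with $i\in I_k$ are constants. So $(\sum_{I_k}\Delta_ie_i)^2$ and $\sum_{I_k}\Delta_i^2e_i^2$ both have conditional mean $\sum_{I_k}\Delta_i^2\sigma_i^2=o_p(1/m)$. The conditional Markov inequality, applied to each fold, gives
\begin{equation}\label{eq:cross}
\sqrt m\sum_i\Delta_ie_i\pto0,\qquad m\sum_i\Delta_i^2e_i^2\pto0 .
\end{equation}
By the triangle inequality, Proposition \ref{prop:pilot} and \eqref{eq:cross},
\[
\Big|\wh s-\Big(\sum_i\gamma_i^2e_i^2\Big)^{1/2}\Big|\le\|\wh\gamma\|\max_i|r_i-e_i|+\Big(\sum_i\Delta_i^2e_i^2\Big)^{1/2}=o_p(m^{-1/2}).
\]
Lemmas \ref{lem:w}(a) and \ref{lem:sums} give $m\sum_i\gamma_i^2e_i^2\pto s_0^2$. Thus $\sqrt m\,\wh s\pto s_0$.

\paragraph{Normality and the pre-test.}
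By \eqref{eq:cross}, it remains to find the joint limit of $S=\sqrt m\sum_i\gamma_ie_i$ and $\wh a$. Let the two columns of $U$ be an orthonormal basis for the orthogonal complement of the smaller cubic model in the larger one. The $F$-test rejects when
\[
\|\nu+U^\top e\|^2>\wh c,\qquad \nu:=U^\top\E[Y],
\]
where $\wh c$ is twice the critical value times the residual mean square of the larger model. By Proposition \ref{prop:pilot}, $\wh c$ tends in probability to a finite constant.

The rows $u_i$ of $U$ satisfy $\sum_i\|u_i\|^2=2$. Each $\|u_i\|^2$ is at most the leverage of observation $i$ in the larger model, which is at most $C/(n\ell)$ by \eqref{eq:reg}. Splitting the sum at $|x_i|=R$ and using Cauchy--Schwarz,
\[
\|\mathrm{Cov}(S,U^\top e)\|\le C\sqrt m\sum_i|\gamma_i|\,\|u_i\|
\le C\Big(\frac{N_R}{n\ell}\Big)^{1/2}+C\Big(m\sum_{|x_i|>R}\gamma_i^2\Big)^{1/2}.
\]
For fixed $R$ we have $N_R/(n\ell)=O(h/\ell)\to0$. So the covariance tends to zero by Lemma \ref{lem:w}(b).

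Pass to a subsequence along which $\mathrm{Var}(U^\top e)$ converges, and $\nu$ either converges or tends to infinity in norm. By Lemmas \ref{lem:w}(a) and \ref{lem:sums}, $(S,U^\top e)\dto(s_0Z,V)$, where $V$ is Gaussian and independent of $Z$. If $\|\nu\|\to\infty$, then $\wh a\pto1$. Otherwise, since $\mathrm{Var}(V)\succeq\sigma_{\min}^2I$, the boundary of the limiting rejection region has probability zero. The continuous mapping theorem then gives $(S,\wh a)\dto(s_0Z,A)$ with $A$ a function of $V$. \qed

\subsection{Proof of Lemma \ref{lem:w}}

All sums are over the given fold. Every $\rho\in\cR$ satisfies $|\rho^{(3-j)}(x)|\le|x|^j$ for $j=1,2,3$. In particular, $t(g)\le\sum_i|g_i||x_i|^3$.

\paragraph{The deletion inequality.}
Let $p(x)\in\R^6$ consist of the coordinates of $v(x)$ of degree at most two, and put $M(g)=\sum_ig_ip(x_i)$. Feasibility is a system of linear equations in $M(g)$. By \eqref{eq:reg}, the matrix $G=m^{-1}\sum_{|x_i|\le1}p(x_i)p(x_i)^\top$ has a bounded inverse. For $z\in\R^6$, define the local quadratic weights
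\[
g^z_i=m^{-1}\,p(x_i)^\top G^{-1}z\ \ind{|x_i|\le1}.
\]
Then $M(g^z)=z$. There are $O(m)$ nonzero entries, each at most $C\|z\|/m$ in size, so $J(g^z)\le C\|z\|^2$. Taking $z$ to be $1$ and $-1$ in the two coordinates of degree zero, and $0$ elsewhere, gives a feasible vector. Hence $J^*=O(1)$.

If $g$ is feasible and $d$ is any vector, then $g-d+g^{M(d)}$ is feasible. The triangle inequality gives $\sqrt{J^*}\le\sqrt{J(g-d)}+C\|M(d)\|$. As $J^*$ is bounded, this implies $J^*-J(g-d)\le C\|M(d)\|$. Thus, for nearly optimal $g$,
\begin{equation}\label{eq:delete}
J(g)-J(g-d)\le C\|M(d)\|+o(1)\qquad\text{uniformly in }d .
\end{equation}

\paragraph{Part (a).}
Let $d$ agree with $g$ in a coordinate $j$ where $|g_j|$ is largest, and vanish elsewhere. Since $J(g)=O(1)$, we have $|g_j|\le Cm^{-1/2}=Ch^3$. Also $|x_j|\le\ell/h$. Therefore
\[
t(d)+\|M(d)\|\le C|g_j|(1+|x_j|^3)\le C(h^3+\ell^3)\to0 .
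\]
So the left side of \eqref{eq:delete} is $mg_j^2+o(1)$, and the right side is $o(1)$.

\paragraph{Part (b).}
Fix a smooth $\psi:\R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $R\ge3$, put $\delta=1/\log R$ and $\chi(x)=\psi(\delta\log|x|)$, with $\chi(0)=1$. Then $\chi=1$ on $[-1,1]$, $\chi=0$ outside $[-R,R]$, and
\[
|\chi^{(j)}(x)|\le C\delta\,|x|^{-j}\,\ind{|x|\ge1},\qquad j=1,2,3 .
\]
Let $\rho_1,\rho_2\in\cR$, and let $\pi$ be a coordinate of $p$. We claim that
\begin{equation}\label{eq:glue}
\chi\rho_1+(1-\chi)\rho_2\in(1+C\delta)\,\cR,\qquad (1-\chi)\pi\in C\delta\,\cR .
\end{equation}
Both functions vanish at zero together with their first two derivatives. Expand their third derivatives, which exist almost everywhere, by Leibniz's rule. On $|x|\ge1$, the derivatives of order $3-j$ of $\rho_1$, $\rho_2$ and $\pi$ are at most $C|x|^j$ in size. So every term in which $\chi$ is differentiated is at most $C\delta$ in size. The remaining terms are $\chi\rho_1'''+(1-\chi)\rho_2'''\in[-1,1]$ and $(1-\chi)\pi'''=0$. This proves \eqref{eq:glue}.

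Now delete the tail $d_i=(1-\chi(x_i))g_i$. By \eqref{eq:glue} and the definition of $t$,
\[
t(g-d)+t(d)\le(1+C\delta)\,t(g),\qquad \|M(d)\|\le C\delta\,t(g)\le C\delta .
\]
Also $\|g-d\|^2+\|d\|^2\le\|g\|^2$, because $0\le\chi\le1$. Hence $J(g-d)+J(d)\le J(g)+C\delta$, and \eqref{eq:delete} yields
\begin{equation}\label{eq:tail}
J(d)\le C\delta+o(1).
\end{equation}
Since $d_i=g_i$ for $|x_i|>R$, and $\delta\to0$ as $R\to\infty$, this proves (b).

\paragraph{Part (c).}
Fix $R$ so large that $\|M(d)\|\le1/2$ for the tail $d$ above. By Cauchy--Schwarz,
\[
1=\sum_iW_i\,\chi(x_i)g_i+\sum_iW_id_i\le\sqrt{N_R}\,\|g\|+\tfrac12 .
\]
The claim follows because $N_R=O(m)$.

\paragraph{Part (d).}
The midpoint of $g$ and $g'$ is feasible, and $t^2$ is convex. The parallelogram identity therefore gives
\[
\tfrac14m\|g-g'\|^2\le\tfrac12\{J(g)+J(g')\}-J^*\to0 .
\]
Let $d,d'$ be the tails of $g,g'$. For fixed $R$, Cauchy--Schwarz and \eqref{eq:tail} give
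\[
t(g-g')\le R^3\sqrt{N_R}\,\|g-g'\|+t(d)+t(d')\le C\sqrt\delta+o(1).
\]
Letting $R\to\infty$ shows that $t(g-g')\to0$ as well. \qed

\subsection{Proof of Proposition \ref{prop:pilot}}

Write the regressors $z_i$ of any one of the fits in terms of $X_i/\ell$. They are fixed, linearly independent combinations of the coordinates of $v(X_i/\ell)$. So they are bounded, and by \eqref{eq:reg} the matrix $(n\ell)^{-1}\sum_iz_iz_i^\top$ has a bounded inverse. If $\max_i|\mu_{W_i}(X_i)-z_i^\top\theta|\le\eta$, the least-squares formula and Chebyshev's inequality give
\[
\wh\theta-\theta=O(\eta)+O_p\big((n\ell)^{-1/2}\big)=O(\eta)+o_p(\ell^3),
\]
where the last step uses $n\ell^7\to\infty$. Take $\theta$ from the Taylor expansions of $\mu_0,\mu_1$ at zero. For the linear fit, $\eta=O(\ell^2)$. For both cubic fits, Assumptions \ref{a:smooth} and \ref{a:lin} give $\eta=o(\ell^3)$, and the cubic coefficient on either side is $\ell^3\mu_0'''(0)/6$. This proves $\wh B_{(k)}\pto B$.

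In every fit, the residuals differ from the $e_i$ by at most $\eta+C\|\wh\theta-\theta\|=o_p(1)$. The claim about mean squares now follows from Lemma \ref{lem:sums} with equal weights. \qed

\section{A Supporting Lemma}

\begin{lemma}\label{lem:sums}
For each $n$, let the $e_i$ be independent and centered, with variances $\sigma_i^2$ and $\E|e_i|^q\le C$ for some $q>2$. Let $w_i$ be nonrandom vectors of a fixed dimension, with $\sum_i\|w_i\|^2=O(1)$ and $\max_i\|w_i\|\to0$. Then $\sum_i\|w_i\|^2(e_i^2-\sigma_i^2)\pto0$. If also $\sum_i\sigma_i^2w_iw_i^\top\to\Sigma$, then $\sum_iw_ie_i\dto\mathcal N(0,\Sigma)$.
\end{lemma}

\begin{proof}
We may assume $q\le4$. The hypotheses give $\sum_i\|w_i\|^q\to0$. The second claim is then Lyapunov's theorem with the Cram\'er--Wold device. The inequality of \citet{vBE} states that $\E|\sum_i\xi_i|^\beta\le2\sum_i\E|\xi_i|^\beta$ for independent centered $\xi_i$ and $1\le\beta\le2$. With $\beta=q/2$, it bounds the $\beta$th absolute moment of the sum in the first claim by $C\sum_i\|w_i\|^q\to0$.
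\end{proof}

\end{document}
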